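# Explaining Naive Bayes Smallest First Requires Large Delay or Large Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marques-Silva et al. [1] showed that a smallest PI-explanation of a Naive Bayes Classifier (NBC) can be found in log-linear time. They also gave a polynomial-delay, polynomial-space algorithm that lists all $N$ PI-explanations. We show that, under plausible assumptions, these results cannot be merged. Listing the explanations smallest first, with polynomial delay and space, would give circuits of size $2^{\ell/2}\mathrm{poly}(\ell)$ for deciding every language in UP and for inverting every polynomial-time function on $\ell$ bits. This holds even if preprocessing is free and the order is only approximate. We then determine the cost of the order: the product of delay and space is $N$, up to lower-order factors. The lower bound is unconditional in a black-box model, and holds for explicit NBCs under a stronger hypothesis. Finally, under the Strong Exponential Time Hypothesis, listing every explanation is an essentially optimal way to estimate how often a feature occurs in them.

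## 1 Introduction

Work on formal explanations of classifiers addresses two kinds of task: finding one good explanation, and listing many. A PI-explanation [2] is a subset-minimal set of feature values that forces the prediction. For NBCs and other linear classifiers, Marques-Silva et al. [1] solved both tasks. A greedy algorithm finds a smallest explanation, and a backtracking algorithm lists all $N$ explanations with polynomial delay and space. Their experiments use the complete list to identify the most frequent features.

Two improvements suggest themselves. The list starts with a smallest explanation but does not continue in order of size, which is the order a user would want. Also, one would like to obtain feature frequencies without producing the list. This paper proves lower bounds for both, already for two classes and $n$ Boolean features.

First, any two of size order, polynomial delay and polynomial space are achievable, but all three together are very unlikely to be (Proposition 4). They would give circuits of size $2^{\ell/2}\mathrm{poly}(\ell)$ for all of UP and for inverting every polynomial-time function on $\ell$ bits. They would also break every keyless multi-collision-resistant hash function [3]. For comparison, the smallest general inversion circuits we know of have size about $2^{4\ell/5}$ [4,5]. With random access, the exponents are $3/4$ for arbitrary functions [6] and $2/3$ for random ones [7], and recent progress [8] is in lower-order factors.

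Second, size order is achievable with delay $D$ and space $N/D$, up to polynomial factors, for every $D$ (Proposition 6). We prove matching lower bounds (Proposition 7).

Third, under the Strong Exponential Time Hypothesis (SETH) [9], no algorithm running in time $N^{1-\varepsilon}$ times a polynomial can estimate a feature's frequency within $1/2-\varepsilon$ (Proposition 8).

Earlier work obtains ordered enumeration from queues that may grow exponentially [10,11]. Its hardness results typically show that an early solution is NP-hard to find [11]. That approach is unavailable here, since polynomial delay alone is achievable. The closest work is by Capelli and Strozecki [12]. They turn amortized delay into worst-case delay in polynomial space, at the price of changing the order. They also prove lower bounds for such transformations, including order-preserving ones, when the enumerator is a black box. We know of no earlier space lower bound for enumerating explanations of an explicitly given classifier.

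Feature frequency is now called formal feature attribution [13], and is #P-hard for general classifiers [14]. For linear classifiers, deciding whether it is nonzero is NP-hard, by results on voting games [15]. Neither result determines the dependence on $N$.

Section 2 fixes notation. Section 3 treats enumeration in size order, Section 4 treats frequencies, and Section 5 concludes. Proofs are in Appendix A.

## 2 Preliminaries

**Explanations.** A classifier maps assignments of features $1,\dots,n$ to $\{\oplus,\ominus\}$. Fix an instance $\mathbf a$ with prediction $\oplus$. A set $P$ of features is *sufficient* if every assignment that agrees with $\mathbf a$ on $P$ is classified $\oplus$. A *PI-explanation*, or simply an explanation, is a subset-minimal sufficient set. We write $N$ for the number of explanations.

**Naive Bayes Classifiers.** An NBC predicts the class $c$ that maximizes $\Pr(c)\prod_j\Pr(e_j\mid c)$. Probabilities are rationals written in binary, and $m$ is the length of the input. As shown in [1], there are weights $\delta_j\ge0$ and a threshold $\Phi$ such that $P$ is sufficient exactly when
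$$\delta(P):=\sum_{j\in P}\delta_j>\Phi. \tag{1}$$
Weights can be compared, and (1) tested, in polynomial time by multiplying rationals.

**Enumeration.** Enumeration algorithms are deterministic random-access machines with write-only output. *Delay* bounds the time until the next output or until halting. *Space* $s$ means that each configuration, input included, fits in $s$ bits. One step can then be simulated by a circuit of size $s^{O(1)}$.

A list is *$\rho$-ordered* if $|P|\le\rho|Q|$ whenever $P$ precedes $Q$. The case $\rho=1$ is *smallest first*, with ties broken arbitrarily. Every list of explanations is $n$-ordered.

For constants $\alpha,\beta\ge0$, an *$(\alpha,\beta)$-enumerator* prints an $n^{1-\varepsilon}$-ordered list of the explanations of any NBC prediction, for some fixed $\varepsilon\in(0,1]$. It uses space $N^{\alpha}m^{O(1)}$ and delay $N^{\beta}m^{O(1)}$. Preprocessing is free: its initial configuration may be any function of the input.

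**Circuits.** A circuit $C$ has input wires $1,\dots,v$ and $g\ge1$ NAND gates, and $|C|=v+g$. Gate $i$ reads wires $l(i),r(i)<v+i$ and writes wire $v+i$. The output is wire $v+g$. By inserting unused gates, we may assume that every input is read. A *model* is an input on which $C$ outputs 1. UP is the class of NP languages that have a verifier with at most one witness per instance.

**Running example.** We use the one-gate circuit $\mathrm{NAND}(z_1,z_2)$, whose models are $00$, $01$ and $10$.

## 3 Explaining NBCs Smallest First

We first place the models of an arbitrary circuit among the explanations of an NBC, and then draw the consequences for space.

### 3.1 Encoding Circuits as NBCs

**From weights to probabilities.** Our weights are exponentially large, so using them directly as log-odds would give probabilities with exponentially many digits. Rescaling avoids this.

**Proposition 1.** *Given positive integers $\delta_1,\dots,\delta_n$ and an integer $0\le\Phi<\sum_j\delta_j$, one can construct in polynomial time an NBC with Boolean features and all probabilities in $[1/3,2/3]$, such that the all-true instance is classified $\oplus$ and its sufficient sets are given by (1).*

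**From circuits to weights.** We write gates as digits of a subset-sum instance whose gate weights are superincreasing. Simulating circuits by superincreasing knapsacks is an idea of Karloff and Ruzzo [16]. Here it serves to control the number of explanations.

Take a 0/1 variable $z_j$ for each wire and $y_i$ for each gate, and consider the equations
$$E_i:\ z_{l(i)}+z_{r(i)}+2z_{v+i}+y_i=3\quad(1\le i\le g),\qquad E_{g+1}:\ z_{v+g}=1 .$$
Multiply each $E_i$ by $10^{g+1-i}$ and add. Let $b_j>0$ be the resulting coefficient of variable $j$, and let $t$ be the right-hand side.

These $k=v+2g$ variables are the *core* features. Given integers $1\le h\le L$, add $L$ *tail* features and set
$$\delta_j=(L+1)b_j\ \text{(core)},\qquad \delta_j=1\ \text{(tail)},\qquad \Phi=(L+1)t+h-1. \tag{2}$$

**Proposition 2.** *The explanations defined by (2) are of two kinds.*

1. *Short explanations contain no tail feature. There is at least one, and there are at most $2g\cdot2^v$.*
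2. *Long explanations are all the sets $Q_x\cup T$, where $x$ is a model of $C$ and $T$ is a set of $h$ tail features. Here $Q_x$ is a set of core features determined by $x$, and its restriction to the input wires is $x$.*

Although there are $v+2g$ core features, the bound on short explanations is exponential only in $v$.

**Example 1.** In the running example, the coefficients of $(z_1,z_2,z_3,y_1)$ are $(10,10,21,10)$, and $t=31$. With $L=h=3$, the weights are $(40,40,84,40,1,1,1)$ and $\Phi=126$. The short explanations consist of $z_3$ and any two other core features. The long ones consist of the whole tail together with $\{z_3,y_1\}$, $\{z_2,z_3\}$ or $\{z_1,z_3\}$. They encode the models $00$, $01$ and $10$.

### 3.2 A Lower Bound on Space

With a long tail, an ordered enumerator reaches the models of $C$ only after printing every short explanation. By then it may have had enough time to find the models by brute force. However, it must also remember them. Its configuration at that moment is therefore a *seed* from which all the models can be replayed quickly.

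**Proposition 3.** *If an $(\alpha,\beta)$-enumerator exists, then there is one algorithm that prints the models of any circuit $C$, given a suitable seed for $C$. The seed length and space are $2^{\alpha v}|C|^{O(1)}$, and the delay is $2^{\beta v}|C|^{O(1)}$.*

A table of $2^\ell$ witnesses can now be replaced by $2^{\ell/2}$ seeds, each of which replays about $2^{\ell/2}$ entries. This gives the main result.

**Proposition 4.** *Suppose that an $(\alpha,\beta)$-enumerator exists. Then:*

- *(a) Every polynomial-time function $f:\{0,1\}^\ell\to\{0,1\}^\ell$ can be inverted on its whole image by circuits of size $2^{(1/2+O(\alpha+\beta))\ell}\,\ell^{O(1)}$.*

*If delay and space are polynomial, that is $\alpha=\beta=0$, then also:*

- *(b) Every language in UP has circuits of size $2^{\ell/2}\ell^{O(1)}$ on inputs of length $\ell$, however long its witnesses are.*
- *(c) For every polynomial-time $H:\{0,1\}^{2\ell}\to\{0,1\}^\ell$, there is advice of fixed polynomial length from which any number $K\le2^\ell$ of distinct inputs with the same image can be printed in time $K\ell^{O(1)}$.*

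The failure of any one of these conclusions excludes polynomial delay with polynomial space. Conclusion (c) is what keyless multi-collision resistance [3] forbids. By (a), if some such $f$ needs inversion circuits of size $2^{0.51\ell}$, then delay or space must be $N^{\Omega(1)}$.

These assumptions go beyond $\mathrm P\ne\mathrm{NP}$. Some assumption is needed, because if $\mathrm P=\mathrm{NP}$ then backtracking can list each size class without dead ends. With free preprocessing, we can say exactly which assumption is needed.

**Proposition 5.** *The following are equivalent:*

- *(i) A $(0,0)$-enumerator exists.*
- *(ii) A smallest-first $(0,0)$-enumerator exists.*
- *(iii) One algorithm prints the models of every circuit, with polynomial delay and space, from a seed of polynomial length.*

### 3.3 Trading Delay for Space

**Upper bound.** Call a prediction *regular* if a sufficient set stays sufficient whenever one of its features is replaced by an absent feature of smaller index. Predictions of NBCs and linear classifiers are regular once features are sorted by non-increasing $\delta_j$. The enumeration in [1] needs only regularity and sufficiency tests.

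Algorithm 1 runs that search with an increasing size bound. It produces explanations smallest first, but may pause for a long time between them.

```
Algorithm 1: Producing explanations smallest first

for u = 0, ..., n:  Search(∅, 0, u)

Search(P, r, u):
1  if |P| > u or P ∪ {r+1, ..., min(n, r+u−|P|)} is not sufficient: return
2  if P is sufficient:
3      if |P| = u: produce P
4      return
5  Search(P ∪ {r+1}, r+1, u)
6  Search(P, r+1, u)
```

A folklore remedy is to buffer the output (see [12]). Holding back only one explanation in every $D$ gives a trade-off.

**Proposition 6.** *For every integer $1\le D\le2^n$, the explanations of a regular prediction can be listed smallest first with $D\,n^{O(1)}$ steps and sufficiency tests between outputs, using $(1+N/D)\,n^{O(1)}$ bits of working memory. For NBCs, this gives delay $D\,m^{O(1)}$ and space $(1+N/D)\,m^{O(1)}$.*

**Lower bound.** For explicit NBCs, matching the whole curve takes the following hypothesis. It is a quantitative relative of the incompressible problems of Bitansky and Lin [17], and is not a standard conjecture.

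> **(H)** For all $0<\varepsilon<\gamma<1$ there are polynomial-size circuits $C_v$, with $v$ inputs and at most $2^{\gamma v}$ models, such that no algorithm with $2^{(\gamma-\varepsilon)v}$ bits of advice prints the models of $C_v$ in time $2^{(1-\varepsilon)v}$ for all large $v$.

In words, one must either store the models or search exhaustively. Lemma 1 in the appendix proves this for black-box predicates.

**Proposition 7.**

- *(a) Let $n\ge6$ be even and $N_0=2^{n/2}$. Suppose that an algorithm accesses predictions only through sufficiency tests, and lists smallest first the explanations of every regular prediction with $n$ features and $N\le N_0$. If it uses $s$ bits of space and at most $d$ tests between consecutive outputs, then*
$$(s+1)(d+1)>2N_0/n^2 .$$
- *(b) Under (H), an $(\alpha,\beta)$-enumerator for NBCs exists if and only if $\alpha+\beta\ge1$.*

Part (a) is unconditional, but concerns all regular predictions. Part (b) concerns NBCs and arbitrary algorithms.

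## 4 Optimality of Exhaustive Enumeration

The *frequency* of a feature is the fraction of explanations that contain it. In [1], frequencies are used to assess heuristic explainers, and they are computed only for instances whose enumeration finishes.

A shortcut looks plausible. Meet-in-the-middle counting [18] computes frequencies in time $2^{n/2}m^{O(1)}$, which is about $\sqrt N$ when $N$ is near its maximum. Proposition 2 shows that no fixed power of $N$ can be saved in general.

**Proposition 8.** *Let $0<\varepsilon<1/2$. Suppose that one of the following can be done for every NBC prediction in time $N^{1-\varepsilon}m^{O(1)}$:*

- *(a) deciding whether a given feature occurs in some explanation;*
- *(b) estimating its frequency with additive error $1/2-\varepsilon$;*
- *(c) estimating $N$ within a factor $2^{n^{1-\varepsilon}}$;*
- *(d) sampling an explanation from a distribution within total variation distance $1-\varepsilon$ of uniform.*

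*Then circuit satisfiability can be decided in time $2^{(1-\varepsilon)v}|C|^{O(1)}$, and so SETH fails. In case (d), the algorithm is randomized and randomized SETH fails.*

The enumeration in [1] solves all four tasks in time $N\,m^{O(1)}$, so its exponent is optimal.

## 5 Conclusions

Under the stated assumptions, the enumeration of [1] cannot be put in size order without losing polynomial delay or polynomial space. Its use for computing feature frequencies also cannot be sped up by a fixed power of $N$.

The hard classifiers have weights that span an exponential range. When the weights in (1) are polynomially bounded integers, dynamic programming solves both problems. It remains open whether $\mathrm P\neq\mathrm{NP}$ alone excludes smallest-first enumeration with polynomial delay, space and preprocessing.

## References

1. J. Marques-Silva, T. Gerspacher, M. C. Cooper, A. Ignatiev, N. Narodytska. Explaining naive Bayes and other linear classifiers with polynomial time and delay. NeurIPS, 2020.
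2. A. Shih, A. Choi, A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. IJCAI, 2018.
3. N. Bitansky, Y. T. Kalai, O. Paneth. Multi-collision resistance: a paradigm for keyless hash functions. STOC, 2018.
4. N. Mazor, R. Pass. The non-uniform perebor conjecture for time-bounded Kolmogorov complexity is false. ITCS, 2024.
5. S. Hirahara, R. Ilango, R. Williams. Beating brute force for compression problems. STOC, 2024.
6. A. Fiat, M. Naor. Rigorous time/space trade-offs for inverting functions. SIAM J. Comput., 1999.
7. M. Hellman. A cryptanalytic time-memory trade-off. IEEE Trans. Inf. Theory, 1980.
8. M. Naor, M. Sieradzki. Prism tables: improving time-memory tradeoffs for function inversion. arXiv:2611.41810, 2026.
9. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. J. Comput. Syst. Sci., 2001.
10. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science, 1972.
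11. D. S. Johnson, M. Yannakakis, C. H. Papadimitriou. On generating all maximal independent sets. Inf. Process. Lett., 1988.
12. F. Capelli, Y. Strozecki. Geometric amortization of enumeration algorithms. STACS, 2023. Extended as: From amortized to worst case delay in enumeration algorithms, arXiv:2108.10208.
13. J. Yu, A. Ignatiev, P. J. Stuckey. On formal feature attribution and its approximation. arXiv:2307.03380, 2023.
14. J. Yu, G. Farr, A. Ignatiev, P. J. Stuckey. Anytime approximate formal feature attribution. arXiv:2312.06973, 2023.
15. K. Prasad, J. S. Kelly. NP-completeness of some problems concerning voting games. Int. J. Game Theory, 1990.
16. H. J. Karloff, W. L. Ruzzo. The iterated mod problem. Inf. Comput., 1989.
17. N. Bitansky, H. Lin. One-message zero knowledge and non-malleable commitments. TCC, 2018.
18. E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. J. ACM, 1974.
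19. A. C. Yao. Coherent functions and program checkers. STOC, 1990.
20. R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS, 2000.

## A Appendix: Proofs

**Proof of Proposition 1.** Let $W=\sum_j\delta_j$ and $\eta=1/(4W^2)$. Define
$$\Pr(e_j=\mathbf t\mid\oplus)=\frac{1+\eta\delta_j}{2+\eta\delta_j},\qquad \Pr(e_j=\mathbf t\mid\ominus)=\frac12,\qquad \frac{\Pr(\oplus)}{\Pr(\ominus)}=\frac{\prod_j(1+\eta\delta_j/2)}{1+\eta(\Phi+1/2)} .$$
These rationals have polynomial length. Since $\eta W\le1/4$, the first quantity lies in $[1/2,5/9]$ and the prior odds lie in $[4/5,e^{1/8}]$. Hence all probabilities lie in $[1/3,2/3]$.

At the assignment whose set of true features is $P$, the posterior odds of $\oplus$ are
$$\frac{\prod_{j\in P}(1+\eta\delta_j)}{1+\eta(\Phi+1/2)} .$$
Using $e^y\le1+y+y^2$ on $[0,1]$ and $(\eta W)^2=\eta/4$, we get
$$1+\eta\,\delta(P)\ \le\ \prod_{j\in P}(1+\eta\delta_j)\ \le\ e^{\eta\delta(P)}\ \le\ 1+\eta\,(\delta(P)+1/4).$$
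So the odds exceed 1 if $\delta(P)\ge\Phi+1$, and are below 1 if $\delta(P)\le\Phi$. For the all-true instance, the worst completion of $P$ sets every other feature to false. Sufficiency is therefore (1). ∎

**Proof of Proposition 2.** Identify sets of core features with 0/1 assignments, and write $b(Q)=\sum_{j\in Q}b_j$.

*Solutions of $b(Q)=t$.* The left side of each $E_i$ lies in $\{0,\dots,5\}$, so no decimal carries occur. Thus $b(Q)=t$ exactly when all the equations hold. If $z_{l(i)}+z_{r(i)}$ equals $0$, $1$ or $2$, then $E_i$ forces $(z_{v+i},y_i)$ to be $(1,1)$, $(1,0)$ or $(0,1)$, respectively. In each case $z_{v+i}$ is the NAND of the gate's inputs. So each input $x$ extends uniquely to a solution $Q_x$ of $E_1,\dots,E_g$, and $E_{g+1}$ holds exactly when $x$ is a model.

*The explanations.* Let $Q$ and $T$ be the core and tail parts of a set. By (2), the set is sufficient exactly when
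$$b(Q)>t,\qquad\text{or}\qquad b(Q)=t\ \text{ and }\ |T|\ge h .$$
All $b_j$ are positive and $h\ge1$. The minimal sufficient sets are therefore the long sets in the statement, together with the minimal core sets $Q$ that satisfy $b(Q)>t$. In decimal, the whole core has value $55\ldots51$ and $t=33\ldots31$, so a short explanation exists.

*Counting short explanations.* Order the non-input core features as $z_{v+1},y_1,\dots,z_{v+g},y_g$. The features after $y_i$ occur only in $E_{i+1},\dots,E_{g+1}$, so their coefficients sum to at most
$$5(10^{g-i}+\dots+1)<10^{g+1-i}.$$
The coefficient of $y_i$ is $10^{g+1-i}$, and that of $z_{v+i}$ is at least twice as large. Hence each coefficient in this order exceeds the sum of all later ones.

Fix a set $X$ of input features, and consider the short explanations $X\cup Y$ whose input part is $X$. If $b(X)>t$, then $Y=\emptyset$. Otherwise $Y$ is nonempty, and we claim that its last element determines it.

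Suppose that $Y\ne Y'$ both give short explanations and have the same last element $u$. Let $j$ be the first feature on which they differ, say $j\in Y\setminus Y'$. Then $j$ precedes $u$. Since $b_j$ exceeds the sum of all later coefficients,
$$b\big((X\cup Y)\setminus\{u\}\big)>b(X\cup Y')>t .$$
This contradicts the minimality of $X\cup Y$. So each of the $2^v$ sets $X$ contributes at most $2g$ short explanations. ∎

**Proof of Proposition 3.** Let the enumerator's output be $n^{1-\varepsilon}$-ordered. Apply Propositions 1 and 2 with $h=L=(2k)^{\lceil1/\varepsilon\rceil}+1$. Then $m=|C|^{O(1)}$, each model gives exactly one long explanation, and $N\le(2g+1)2^v$.

Short explanations have size at most $k$, and long ones have size greater than $L$. Since $n=k+L\le2L$ and $L^\varepsilon>2k$, we have $n^{1-\varepsilon}k<L$. So no long explanation precedes a short one.

Take as seed the number $v$ and the enumerator's configuration just after it prints the last short explanation. Resume it from there, and restrict each output to the $v$ input features. This prints each model exactly once and halts. The bounds on space and delay follow from those on $N$ and $m$. ∎

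**Proof of Proposition 4.** For (a), let $R$ be the set of pairs $(f(w),w)$ with $w\in\{0,1\}^\ell$. For (b), let $R$ be the set of pairs $(x,w)$, where $x\in\{0,1\}^\ell$ is in the language and $w$ is its unique witness, padded to a fixed length. In both cases $|R|\le2^\ell$, and membership in $R$ is decidable in polynomial time. It suffices to build a circuit that, given $x$, finds a pair $(x,w)\in R$ or reports that there is none.

Sort $R$ lexicographically. Cut it into at most $2^{\ell/2}$ consecutive blocks, each with at most $M=2^{\lceil\ell/2\rceil}$ pairs. Block $i$ is recognized by a circuit $C_i$ of size $\ell^{O(1)}$, which tests membership in $R$ and compares the pair with the block's two endpoints. In case (a), $C_i$ takes only $w$ as input and computes $f(w)$ itself, so it has $v=\ell$ inputs.

Apply Proposition 3 to each $C_i$. Let $s$ bound the seed length and space, and let $d$ bound the delay. In case (a), $s=2^{\alpha\ell}\ell^{O(1)}$ and $d=2^{\beta\ell}\ell^{O(1)}$. In case (b), both are $\ell^{O(1)}$.

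Hard-wire the seed and the last pair of every block. On input $x$, the circuit does the following.

1. It selects the first block whose last pair has first component at least $x$. If there is no such block, it reports failure.
2. It simulates the replay algorithm on that block's seed for $(M+1)d$ steps.
3. It returns a replayed pair with first component $x$, or reports failure if none appears.

If $x$ has a pair in $R$, then its first pair lies in the selected block, so the circuit is correct. Step 1 takes $2^{\ell/2}s\,\ell^{O(1)}$ gates. Steps 2 and 3 take $(M+1)d\,(s\ell)^{O(1)}$ gates. This proves (a) and (b).

For (c), some $y$ has at least $2^\ell$ preimages under $H$. Use as advice the seed of the circuit that tests $H(w)=y$, and stop the replay after $K$ outputs. ∎

**Proof of Proposition 5.** Clearly (ii) implies (i), and (i) implies (iii) by Proposition 3.

Assume (iii). Whether a set is an explanation can be checked with $n+1$ sufficiency tests. So for each $u\in\{0,\dots,n\}$, the explanations of size $u$ are the models of a circuit of size $m^{O(1)}$. Preprocessing stores the seeds of these $n+1$ circuits, and the enumerator replays them in order of $u$. This gives (ii). ∎

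**Proof of Proposition 6.** Consider round $u$ of Algorithm 1. Call an invocation *live* if it passes line 1, and a *leaf* if it is live and $P$ is sufficient.

*The leaves are the explanations of size at most $u$.* If the root is a leaf, then $\emptyset$ is the only explanation. Any other leaf has $P=P'\cup\{r\}$, where $P'\subseteq\{1,\dots,r-1\}$ is insufficient. If $P\setminus\{j\}$ were sufficient for some $j\in P'$, then replacing $r$ by $j$ would make $P'$ sufficient. Hence $P$ is minimal.

Conversely, let $Q$ be a nonempty explanation with $|Q|\le u$. By regularity and monotonicity, the invocations with $P=Q\cap\{1,\dots,r\}$ are live for all $r\le\max Q$. By minimality, they are not leaves for $r<\max Q$. So $Q$ is reached, exactly once.

*Amortized time.* A live invocation that is not a leaf has $r<n$ and $|P|<u$. Its first child tests the same set in line 1, and so is live. Thus every live invocation leads to a leaf, and only $O(n)$ invocations occur before the next leaf or the end of the round.

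An explanation $Q$ is first reached in round $|Q|$, where it is produced, and is reached at most $n+1$ times in all. Hence there is a known polynomial $q=q(n)$ with the following property: if $p$ explanations have been produced after $\theta$ steps, counting a test as one step, then $\theta<q(p+1)$.

*Buffering.* Append each produced explanation to a first-in first-out queue. Print and remove the head of the queue after every production except each $D$-th. Also print and remove the head after every $qD$ steps. When Algorithm 1 ends, print the rest of the queue.

After $\theta$ steps, the queue has length
$$\lfloor p/D\rfloor-\lfloor\theta/(qD)\rfloor .$$
This is nonnegative because $\lfloor\theta/q\rfloor\le p$, so every scheduled output is available. It is also at most $N/D$. The order is preserved, and at most $qD$ steps of Algorithm 1 separate consecutive outputs. ∎

The next lemma is an encoding argument in the style of Yao [19] and Gennaro and Trevisan [20].

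**Lemma 1.** *Let $U$ be a finite set and $1\le M\le|U|$. Suppose that a deterministic algorithm prints any $M$-element set $Z\subseteq U$, given $s$ bits of advice depending on $Z$ and membership queries to $Z$. If its queries and outputs together always number at most $|U|/2$, then $s\ge M$.*

*Proof.* Let $J=\lfloor|U|/2\rfloor$. List the distinct elements that the algorithm queries or prints, in order of first appearance. There are at most $J$ of them, and exactly $M$ belong to $Z$. The advice and the positions of those $M$ elements determine every query answer, hence the run, hence $Z$. Therefore $\binom{|U|}{M}\le2^s\binom JM$. On the other hand,
$$\binom{|U|}{M}\Big/\binom JM=\prod_{i=0}^{M-1}\frac{|U|-i}{J-i}\ge2^M .$$
So $s\ge M$. ∎

**Proof of Proposition 7.** (a) Let $k=n/2$. Features $1,\dots,k$ form the core, with $b_j=k+1-j$, and the other $k$ features form the tail. Choose $t$ to maximize the size of the family $U$ of core sets $Q$ with $b(Q)=t$. There are $k(k+1)/2+1\le k^2$ possible sums, so $|U|\ge2^k/k^2$. Since $3=2+1$, we have $|U|\ge2$, and so $0<t<b(\text{core})$.

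For $Z\subseteq U$, declare a set with core part $Q$ sufficient if $b(Q)>t$, or if $Q\in Z$ and the set contains the whole tail. We check that this family is monotone and regular.

- Every sufficient set has $b(Q)\ge t$. Adding a core feature, or exchanging a feature for an earlier core feature, strictly increases $b(Q)$, and so preserves sufficiency.
- Adding a tail feature, or exchanging one tail feature for another, is possible only if the tail is incomplete. Then $b(Q)>t$, and this remains true.

The family therefore describes a regular prediction of a monotone classifier at the all-true instance. Its explanations are the minimal core sets with $b(Q)>t$, which exist and have size at most $k$, and the sets $Q\cup\text{tail}$ with $Q\in Z$, which have size greater than $k$. Each explanation is determined by its core part, so $N\le2^k=N_0$.

Suppose that $(s+1)(d+1)\le|U|/2$, and let $M=s+1$. For any $Z$ of size $M$, use as advice the configuration just after the last explanation of size at most $k$ is printed. From there, the algorithm prints the members of $Z$, with the tail appended, using at most $Md$ tests. Each test can be answered with at most one membership query to $Z$. Queries and outputs total at most $M(d+1)\le|U|/2$, so Lemma 1 gives $s\ge s+1$, a contradiction. Thus $(s+1)(d+1)>|U|/2\ge2N_0/n^2$.

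(b) If $\alpha+\beta\ge1$, apply Proposition 6 with $D=\lceil N^{\min(\beta,1)}\rceil$, computed during preprocessing.

If $\alpha+\beta<1$, put $\varepsilon=(1-\alpha-\beta)/4$ and $\gamma=\alpha+2\varepsilon$, and take the circuits $C_v$ from (H). By Proposition 3, an $(\alpha,\beta)$-enumerator would let us print their models from $2^{(\gamma-2\varepsilon)v}v^{O(1)}$ bits of advice, in time
$$(2^{\gamma v}+1)\,2^{\beta v}v^{O(1)}=2^{(1-2\varepsilon)v}v^{O(1)} .$$
This contradicts (H). ∎

**Proof of Proposition 8.** Let $c=\lceil2/\varepsilon\rceil$, and fix an integer $A$ with $A>1+\log_2c+2(2cA)^{1-\varepsilon}$. Given $C$, apply Propositions 1 and 2 with $L=cAk$ and $h=(c-1)Ak$. Then $n\le2cAk$ and $m=|C|^{O(1)}$.

Put $B=2g\cdot2^v\le2^k$ and $F=2^{n^{1-\varepsilon}}$. Since $n^{1-\varepsilon}\le(2cA)^{1-\varepsilon}k$, the number of long explanations per model is
$$\binom{cAk}{Ak}\ge2^{Ak}>c\,B\,F^2 .$$

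If $C$ is unsatisfiable, then $N\le B$ and every tail feature has frequency 0.

If $C$ is satisfiable, then $N>BF^2$ and at least a $1-1/c$ fraction of the explanations are long. Each tail feature occurs in a $1-1/c$ fraction of the long ones. Its frequency is therefore at least $(1-1/c)^2\ge1-\varepsilon$.

Run the assumed algorithm for the time it is allowed when $N=B$, which is $2^{(1-\varepsilon)v}|C|^{O(1)}$. If it has not halted, then $N>B$ and $C$ is satisfiable. Otherwise its answer settles the question.

- In case (a), a tail feature occurs in some explanation exactly when $C$ is satisfiable.
- In case (b), the estimate for a tail feature is at least $1/2$ exactly when $C$ is satisfiable.
- In case (c), the estimate exceeds $BF$ exactly when $C$ is satisfiable.
- In case (d), the sample is long with probability at least $\varepsilon-1/c\ge\varepsilon/2$ if $C$ is satisfiable, and is never long otherwise. So $O(1/\varepsilon)$ independent runs decide satisfiability with bounded error. ∎
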